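# Uniform rates for iterations of asymptotically nonexpansive mappings with vanishing steps, and sharper metastability bounds

Claude

*Autonomous unpublished manuscript*

AMS Classification: 47H09, 47H10, 47J26, 46B20

**Abstract**

We study the iteration $x_{n+1}=\alpha_nx_n+\beta_nf^n(x_n)+\gamma_nu_n$ on a convex subset of a uniformly convex normed space. Kohlenbach and Lambov obtained a rate of metastability for $\|x_n-f(x_n)\|\to0$ when the steps $\beta_n$ stay away from $0$ and $1$, and both the Lipschitz excesses $k_n$ and the errors $\gamma_n$ are summable. We improve this in two ways.

First, for their class of mappings and errors, we prove a sharper bound that applies whenever $\min(\beta_n,1-\beta_n)$ has divergent sum and bounded consecutive ratios. It needs only $\sum\beta_nk_n<\infty$.

Second, for asymptotically nonexpansive mappings of bounded sets and steps that tend regularly to $0$ with divergent sum, we obtain an explicit rate of convergence in every uniformly convex space. Here only $k_n\to0$ is assumed, and the errors may be summable or $o(\beta_n)$. For the steps $1/(n+1)$, the existence of a uniform rate characterizes uniform convexity.

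## 1 Introduction

This paper concerns effective bounds on the asymptotic regularity of iterations built from the powers of a mapping. We ask which step sizes admit such bounds, and when a bound on metastability can be replaced by a rate of convergence.

Unless stated otherwise, $X\ne\{0\}$ is a uniformly convex real normed space, $C\subseteq X$ is nonempty and convex, and $f:C\to C$. We write $t^+=\max(t,0)$.

**Definition 1.1 ([7])** *Let $k_n\ge0$ and $k_n\to0$. We call $f$ asymptotically nonexpansive with sequence $(k_n)$ if $\|f^n(y)-f^n(z)\|\le(1+k_n)\|y-z\|$ for all $n\in\mathbb N$ and $y,z\in C$.*

**Definition 1.2** *For $l\ge1$, we call $f$ uniformly $l$-Lipschitzian if every $f^n$ is $l$-Lipschitz.*

**Definition 1.3** *A modulus of uniform convexity is a function $\eta:(0,2]\to(0,1]$ such that $\|y\|,\|z\|\le1$ and $\|y-z\|\ge\varepsilon$ imply $\|\frac{y+z}2\|\le1-\eta(\varepsilon)$.*

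We fix such an $\eta$. Testing with $\|y\|=1$ and $z=(1-\varepsilon)y$ shows that $\eta(\varepsilon)\le\varepsilon/2$.

The iteration is that of Schu [14, 15], with error terms as in [18]:
$$x_0:=x\in C,\qquad x_{n+1}:=\alpha_nx_n+\beta_nf^n(x_n)+\gamma_nu_n,\tag{1}$$
where $\alpha_n,\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$ and $u_n\in C$. Put
$$\theta_n:=\min(\beta_n,1-\beta_n).$$

A *rate of metastability* for $\|x_n-f(x_n)\|\to0$ is a function $\Phi(\delta,g)$ with
$$\forall\delta>0\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi(\delta,g)\ \forall m\in[n,n+g(n)]\ \big(\|x_m-f(x_m)\|\le\delta\big).\tag{2}$$
This implies convergence, but gives no index beyond which all residuals are small.

The main theorem of Kohlenbach and Lambov [10, Theorem 4.1] supplies such a $\Phi$ when $1/k\le\beta_n\le1-1/k$, $\sum k_n<\infty$ and $\sum\gamma_n<\infty$. It applies to uniformly Lipschitzian mappings that satisfy the inequality of Definition 1.1 only relative to suitable approximate fixed points. Our Theorem 4.1 keeps this class of mappings, weakens the assumptions on $(\beta_n)$ and $(k_n)$, and sharpens the bound. Its qualitative content includes the following.

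**Theorem 1.4** *Let $f$ be uniformly Lipschitzian, with a fixed point $p$ such that $\|f^n(y)-p\|\le(1+k_n)\|y-p\|$ for all $y,n$, where $k_n\ge0$. Let $(u_n)$ be bounded, and suppose that for some $k\ge1$*
$$\sum\beta_nk_n<\infty,\qquad\sum\gamma_n<\infty,\qquad\sum\theta_n=\infty,\qquad\theta_{n+1}\le k\theta_n\quad(n\in\mathbb N).$$
*Then $\|x_n-f(x_n)\|\to0$.*

This covers the steps of [10]. It also covers every monotone sequence in $(0,1)$ that satisfies Groetsch's condition $\sum\beta_n(1-\beta_n)=\infty$ from [8].

Our principal result is Theorem 4.4. For asymptotically nonexpansive mappings and vanishing steps, it removes both the counterfunction $g$ and all summability assumptions on $(k_n)$. For bounded sets it gives:

**Theorem 1.5** *Let $C$ be bounded and $f$ asymptotically nonexpansive with sequence $(k_n)$. Suppose that*
$$0<\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\sup_{a\in\mathbb N}\ \limsup_{n\to\infty}\frac{\beta_{n+a}}{\beta_n}<\infty,\tag{3}$$
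*and that either $\sum\gamma_n<\infty$ or $\gamma_n/\beta_n\to0$. Then $\|x_n-f(x_n)\|\to0$ with an explicit rate of convergence. The rate depends only on $\eta$, a bound on $\operatorname{diam}C$, and the sequences $(k_n),(\beta_n),(\gamma_n)$.*

The last condition in (3) holds if $(\beta_n)$ is nonincreasing or if $\beta_{n+1}/\beta_n\to1$. It persists when the steps are multiplied by arbitrary factors from a fixed interval $[1/k,1]$.

The class of spaces in Theorem 1.5 cannot be enlarged.

**Corollary 1.6** *Let $X$ be any real normed space, $\gamma_n=0$ and $\beta_n=1/(n+1)$. Then $X$ is uniformly convex if and only if $\|x_n-f(x_n)\|\to0$ uniformly over all convex $C\subseteq X$ of diameter at most $1$, all nonexpansive $f:C\to C$, and all $x\in C$.*

**Proof** Combine Theorem 1.5 with Proposition 2.1(1) below. •

The qualitative theory of (1) for steps bounded away from $0$ and $1$ is developed in [14, 15, 17, 13]. Kohlenbach and Leuştean [11] extended the quantitative analysis of [10] to uniformly convex hyperbolic spaces; see also [12, Section 7.5]. They retain $\sum k_n<\infty$ and the restriction on the steps, and remark that no computable rate of convergence seems to be available. Convergence without summability of $(k_n)$ is obtained in [6] for completely continuous mappings. We know of no earlier rate of convergence for (1) that is valid in all uniformly convex spaces.

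Our proof of Theorem 4.4 builds on Bruck's treatment of convex combinations of approximate fixed points [1, 2]. Shioji and Takahashi [16] used that method for Cesàro means of asymptotically nonexpansive mappings. Freund and Kohlenbach [4, 5] made it quantitative for nonexpansive mappings, with bounds that repeatedly compose the modulus with itself. We work with almost invariant measures and insert a Krylov–Bogolyubov average after each round of midpoints, so that each round costs only a fixed factor. Vanishing steps then ensure that a definite proportion of $x_n$ consists of approximate Cesàro means.

## 2 Limits on uniform bounds

This section is independent of the proofs that follow. It shows which features of the main results cannot be improved. Throughout it, $\gamma_n=0$. Since $f^0$ is the identity, $x_1=x_0$ and the value of $\beta_0$ is irrelevant.

**Proposition 2.1** *Let $\beta_n=1/(n+1)$ for $n\ge1$. In each of the following settings there is $c>0$ such that, for every sufficiently large $n$, some $C,f,x$ satisfy $\|x_n-f(x_n)\|\ge c$.*

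*1) $X$ is a normed space that is not uniformly convex, $\operatorname{diam}C\le1$, and $f$ is nonexpansive.*

*2) $X$ is the Euclidean plane, $0\in C$, $\operatorname{diam}C\le2$, $f$ is uniformly $\sqrt2$-Lipschitzian, and $\|f(y)\|\le\|y\|$ on $C$.*

**Proof** Fix $n\ge16$ and put $q=1-1/n$. Given $v,w\in X$ and a linear functional $\varphi$ with $\varphi(v)=\varphi(w)=q$, define
$$\Gamma(t)=tv+(t-\tfrac34)^+(w-v),\qquad C=\operatorname{conv}\Gamma([0,1]),\qquad f=\Gamma\circ\varphi,\qquad x=\Gamma(1).$$
Then $f^j(y)=\Gamma(q^{j-1}\varphi(y))$ for $j\ge1$.

The numbers $s_j=\varphi(x_j)/q$ satisfy $s_0=1$ and
$$s_{j+1}=s_j\Big(1-\frac{1-q^j}{j+1}\Big)\in[qs_j,s_j].$$
Hence $f^j(x_j)=\Gamma(t_j)$, where $t_j=q^js_j\in[q^{2j},q^j]$, and $x_n=\frac1n\sum_{j<n}\Gamma(t_j)$.

We have $t_j\ge7/8$ for $j\le n/16$, and $t_j\le5/8$ for $j\ge n/2$. Let $\bar t$, $A_+$, $A_-$ be the means over $j<n$ of $t_j$, $(t_j-\frac34)^+$, $(\frac34-t_j)^+$. Then $A_\pm\ge1/128$ and
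$$x_n-\Gamma(\bar t)=\min(A_+,A_-)\,(w-v).$$
Since $f(x_n)=\Gamma(q\bar t)$, it follows that
$$\|x_n-f(x_n)\|\ge\frac{\|v-w\|}{128}-\frac{\max(\|v\|,\|w\|)}n.$$

1: For some $\varepsilon_0>0$ independent of $n$, the unit ball contains $v',w'$ with $\|v'-w'\|\ge\varepsilon_0$ and $\|v'+w'\|>2-1/n$. Choose $\varphi$ of norm one with $\varphi(v'+w')=\|v'+w'\|$. Then $\varphi(v'),\varphi(w')>q$. Take $v=qv'/\varphi(v')$ and $w=qw'/\varphi(w')$. Both $\Gamma$ and $\varphi$ are $1$-Lipschitz, and $\|v-w\|\ge\varepsilon_0-2/n$.

2: Take $v=(1,0)$, $w=(1,1)$ and $\varphi(y)=qy_1$. Every $y\in C$ has $y_1\ge0$ and $y_2\ge(y_1-\frac34)^+$, which gives $\|f(y)\|\le\|y\|$. The formula for $f^j$ gives the Lipschitz bound. •

By part 2, the class of mappings in Theorem 1.4 admits no uniform rate of convergence, even for the steps $1/(n+1)$. For constant steps, we next give a lower bound on the time needed to reach one approximate fixed point.

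**Proposition 2.2** *Let $p\ge2$, $C=X=\ell_p^3$ and $\beta_n=1/2$. There is $l$, depending only on $p$, such that for each $\delta\in(0,1/4]$ there are a unit vector $x$ and a uniformly $l$-Lipschitzian $f$ with $\|f(y)\|=\|y\|$ for all $y$, and*
$$\|x_n-f(x_n)\|>\delta\qquad\text{for all }n\le\tfrac12(3\delta)^{-p}.$$

**Proof** Put $t=(1-\delta^p)^{1/p}$. By continuity, there is $\delta'\in[2\delta,3\delta]$ with $\delta'=\delta(2+t'/t)$, where $t'=(1-\delta'^p)^{1/p}$.

Fix a bi-Lipschitz parametrization $v$, on $[-1,1]$, of the upper half of the unit circle of $\ell_p^2$, with $v(\pm1)=(\pm1,0)$. Consider the unit vectors
$$a_\pm=(t,\pm\delta,0),\qquad\omega(s)=(t',\delta'v(s)).$$
The points $a_\pm$ have distance at least $\delta$ from each other and from the curve $\omega$. Thus the prescription $\psi(\omega(s))=s$, $\psi(a_\pm)=\mp1$ is $O(1/\delta)$-Lipschitz. Extend $\psi$ to the unit sphere with the same Lipschitz constant and with values in $[-1,1]$.

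Let $f$ be the positively homogeneous extension of $\omega\circ\psi$. It preserves norms, is $O(1)$-Lipschitz and satisfies $f^2=f$. The choice of $\delta'$ gives
$$\tfrac12(a_\pm+f(a_\pm))=\lambda a_\mp,\qquad\lambda=\frac{t+t'}{2t}\ge1-(3\delta)^p.$$
Starting from $x=a_+$, we get $x_{n+1}\in\{\lambda^na_+,\lambda^na_-\}$. Its residual is at least $3\delta\lambda^n$, and $\lambda^n\ge1/2$ in the stated range. •

**Remark 2.3** *The divergence of $\sum\theta_n$ is necessary in Theorem 1.4. For a plane rotation through an irrational multiple of $\pi$, step $n$ multiplies the norm by a nonzero factor that is at least $1-2\theta_n$. The ratio condition cannot simply be omitted either: for $f=-\mathrm{id}$, only the steps with odd index have any effect.*

## 3 Some preparatory lemmata

The first lemma combines Groetsch's inequality [8] with the argument for the monotonicity of the quotient of the optimal modulus by $\varepsilon$ (see [3]).

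**Lemma 3.1** *Let $\|y\|,\|z\|\le\rho$, $\beta\in[0,1]$, $\theta=\min(\beta,1-\beta)$ and $\varepsilon\in(0,2]$. Then*
$$2\theta\,(\|y-z\|-\varepsilon\rho)^+\le\frac{\varepsilon}{\eta(\varepsilon)}\big(\rho-\|(1-\beta)y+\beta z\|\big).$$

**Proof** We may assume $\rho=1$ and $t:=\|y-z\|>\varepsilon$. Write $w=\frac{y+z}2=\|w\|e$ with $\|e\|=1$, and put $\lambda=\varepsilon/t$.

The points $\lambda y+(1-\lambda)e$ and $\lambda z+(1-\lambda)e$ lie in the unit ball at distance $\varepsilon$. Their midpoint has norm $1-\lambda(1-\|w\|)$. Hence $t\le\frac\varepsilon{\eta(\varepsilon)}(1-\|w\|)$. Now use $\|(1-\beta)y+\beta z\|\le2\theta\|w\|+1-2\theta$. •

Next comes an explicit form of the standard law of large numbers behind the convex approximation property in [2]. All random variables below take finitely many values.

**Lemma 3.2** *Let $Y$ take values in a set of diameter at most $M$, and let $Y_\nu$ be the mean of $2^\nu$ independent copies of $Y$. Then*
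$$\mathbb E\|Y_\nu-\mathbb EY\|\le Me^{-\nu\eta(1)/8}.$$

**Proof** Write $\eta_1=\eta(1)$. We first show that
$$\Big\|\frac{y+z}2\Big\|^2+\Big\|\frac{y-z}2\Big\|^2\le\Big(1-\frac{\eta_1}4\Big)(\|y\|^2+\|z\|^2).\tag{4}$$
We may assume $\|y\|=1$ and $z=sv$, with $\|v\|=1$ and $s\in[0,1]$. After changing the sign of $v$ if necessary, $\|y-v\|\ge1$. Thus $\|y+v\|\le2-2\eta_1$, so $\|y+z\|\le1+s-2s\eta_1$. The left side of (4) is therefore at most
$$\frac{(1+s)^2-\eta_1s(1+s)}2\le1+s^2-\frac{\eta_1}2(1-s+2s^2)\le\Big(1-\frac{\eta_1}4\Big)(1+s^2).$$

Let $Z_\nu$ be the difference of two independent copies of $Y_\nu$. It is symmetric. Hence, for an independent copy $Z_\nu'$, both $\frac12(Z_\nu\pm Z'_\nu)$ have the law of $Z_{\nu+1}$. By (4),
$$\mathbb E\|Z_{\nu+1}\|^2\le(1-\eta_1/4)\,\mathbb E\|Z_\nu\|^2.$$
Finally, $\|Z_0\|\le M$, and Jensen's inequality gives $\mathbb E\|Y_\nu-\mathbb EY\|\le(\mathbb E\|Z_\nu\|^2)^{1/2}$. •

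For the iteration (1), put
$$r_n:=\|x_n-f^n(x_n)\|,\qquad e_n:=\gamma_n\|u_n-x_n\|.$$
Schu [14] bounds $\|x_n-f(x_n)\|$ using two consecutive values of $r_n$; see also [10, Lemma 3.6]. We extend this idea to a weighted window of indices.

**Lemma 3.3** *Let $f$ be uniformly $l$-Lipschitzian, and let $\theta_{j+1}\le k\theta_j$ for all $j$, where $k\ge1$. For $t>0$ put $c_j=\theta_j(r_j-t)^++e_j$. If $s<n$ and $\sum_{j=s+1}^n\theta_j\ge1$, then*
$$\|x_n-f(x_n)\|\le l\Big(5t+(k+3)\sum_{j=s}^nc_j\Big).$$

**Proof** By increasing $s$, we may assume that $\sum_{j=s+1}^n\theta_j\in[1,3/2]$. Let $c=\sum_{j=s}^nc_j$.

The metric $d_f(y,z)=\sup_{a\ge0}\|f^a(y)-f^a(z)\|$ lies between $\|y-z\|$ and $l\|y-z\|$, and it makes $f$ nonexpansive. So $\Delta(y):=d_f(y,f(y))$ is $2l$-Lipschitz in norm and satisfies $\Delta(f^a(y))\le\Delta(y)$. Since $x_{j+1}$ lies within $\theta_jr_j+e_j$ of either $x_j$ or $f^j(x_j)$,
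$$\Delta(x_{j+1})\le\Delta(x_j)+2l(\theta_jt+c_j).\tag{5}$$

For $j\ge1$, passing through $f^j(x_j)$ and $f^j(x_{j-1})$ gives
$$\begin{aligned}\Delta(x_j)&\le l\big(r_j+\|x_j-x_{j-1}\|+\|f^{j-1}(x_{j-1})-x_j\|\big)\\&\le l(r_j+r_{j-1}+2e_{j-1}).\end{aligned}$$
Using $\theta_j\le k\theta_{j-1}$ and $2\theta_j\le1$, we obtain
$$\theta_j\Delta(x_j)\le l(2t\theta_j+c_j+kc_{j-1}).$$
Summing over $s<j\le n$ yields an index $j$ in this range with $\Delta(x_j)\le l(2t+(k+1)c)$. Applying (5) from this index up to $n$ adds at most $l(3t+2c)$. •

For the rest of this section, let $f$ be asymptotically nonexpansive with sequence $(k_n)$, and let $l\ge1$ be a Lipschitz constant of $f$. Put
$$R(y):=\limsup_{j\to\infty}\|y-f^j(x)\|,$$
and assume $R(x)\le b$ for some $b>0$. The function $R$ is convex, and
$$R(f^a(y))\le(1+k_a)R(y),\qquad R(f(y))\le lR(y),\qquad\|y-z\|\le R(y)+R(z).$$

Fix $\tau\in(0,1/100]$ and $S\in\mathbb N$, and define
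$$\nu=\Big\lceil\frac{8\ln(1/\tau)}{\eta(1)}\Big\rceil,\quad\varepsilon=\frac\tau\nu,\quad Q=\Big\lceil\frac4{\eta(\varepsilon)}\Big\rceil,\quad\kappa=\frac1{Q+2S+2},\quad M=4b.\tag{6}$$
Thus $\kappa\le1/Q\le\eta(\varepsilon)/4\le\tau/8$. Choose $m\ge1$ such that $k_a\le\kappa$ for all $a\ge m$. For $0\le s\le S$ put
$$L_s=mQ^{S+1-s},\qquad B_s=\{y\in C:R(y)\le(1+\kappa)^{s+1}b\}.$$
The sets $B_s$ are convex and increase with $s$. We have $R\le2b$ on $B_S$, so $\operatorname{diam}B_S\le M$. Moreover, $f^a(B_s)\subseteq B_{s+1}$ for $a\ge m$ and $s<S$.

For finitely supported probability measures $\mu,\mu'$ on $X$, write
$$|\mu-\mu'|=\max_A|\mu(A)-\mu'(A)|,\qquad W(\mu,\mu')=\sup_{\operatorname{Lip}\psi\le1}\Big|\int\psi\,d\mu-\int\psi\,d\mu'\Big|.$$
The first distance does not increase under taking images. It at most doubles on passing to $\mu\otimes\mu$ and $\mu'\otimes\mu'$. We denote the image of $\mu$ under $f$ by $f_*\mu$.

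Let $\mathcal P_s$ be the set of finitely supported probability measures on $B_s$ with
$$|f_*\mu-\mu|\le1/L_s,$$
and let $G_s$ be the set of their barycenters. The sets $G_s\subseteq B_s$ are convex and increase with $s$. If $R(y)\le b$ and $j\ge m$, the uniform measure along an orbit segment shows that
$$\frac1{L_0}\sum_{a=0}^{L_0-1}f^{j+a}(y)\in G_0.\tag{7}$$
In particular, $G_0\neq\emptyset$. Hence
$$V_s(y):=\operatorname{dist}(y,G_s)$$
is convex, $1$-Lipschitz, nonincreasing in $s$, and at most $M$ on $B_S$.

**Lemma 3.4** *If $z\in G_s$ and $s+\nu\le S$, then there is $\mu'\in\mathcal P_{s+\nu}$ with*
$$\int\|y-z\|\,d\mu'(y)\le3\tau M.$$

**Proof** For a measure $\mu$, let $\widehat\mu$ be the law of $\frac12(Y+Y')$, where $Y,Y'$ are independent with law $\mu$. Replacing one variable at a time shows that
$$W(\widehat{\mu_1},\widehat{\mu_2})\le W(\mu_1,\mu_2).\tag{8}$$

We claim that, for $t<S$ and $\mu\in\mathcal P_t$, the measure
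$$\mu^+:=\frac1{L_{t+1}}\sum_{a=L_{t+1}}^{2L_{t+1}-1}f^a_*\widehat\mu$$
satisfies
$$\mu^+\in\mathcal P_{t+1},\qquad W(\mu^+,\widehat\mu)\le2\varepsilon M.\tag{9}$$
It is supported on $B_{t+1}$, because $L_{t+1}\ge m$. Telescoping gives $|f_*\mu^+-\mu^+|\le1/L_{t+1}$. This proves the first assertion.

For the second, fix an exponent $a$ in the sum. We have
$$|f^a_*\mu-\mu|\le a/L_t\le2/Q\le\eta(\varepsilon)/2.$$
So the laws of $(Y,Y')$ and $(f^a(Y),f^a(Y'))$, both supported on $B_S^2$, differ by at most $\eta(\varepsilon)$. Consequently,
$$\mathbb E\|Y-Y'\|-\mathbb E\|f^a(Y)-f^a(Y')\|\le\eta(\varepsilon)M,\qquad W\big(\widehat{f^a_*\mu},\widehat\mu\big)\le\eta(\varepsilon)M.\tag{10}$$

Put $w=\frac12(Y+Y')$ and $Z=f^a(w)-\frac12(f^a(Y)+f^a(Y'))$. Apply Lemma 3.1 to the vectors $f^a(w)-f^a(Y)$ and $f^a(Y')-f^a(w)$, with $\beta=1/2$ and $\rho=\frac{1+\kappa}2\|Y-Y'\|\le M$. Their difference is $2Z$, so
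$$2\|Z\|\le\varepsilon M+\frac{\varepsilon}{2\eta(\varepsilon)}\Big((1+\kappa)\|Y-Y'\|-\|f^a(Y)-f^a(Y')\|\Big).$$
Take expectations, and use (10) and $\kappa\le\eta(\varepsilon)$. This gives
$$W\big(f^a_*\widehat\mu,\widehat{f^a_*\mu}\big)\le\mathbb E\|Z\|\le\varepsilon M.$$
Together with (10), we get $W(f^a_*\widehat\mu,\widehat\mu)\le2\varepsilon M$. Averaging over $a$ proves (9).

Now start from $\mu\in\mathcal P_s$ with barycenter $z$, and apply the operation $\mu\mapsto\mu^+$ exactly $\nu$ times. Call the result $\mu'\in\mathcal P_{s+\nu}$. By (8) and (9), its $W$-distance from the law of the mean of $2^\nu$ independent samples of $\mu$ is at most $2\nu\varepsilon M=2\tau M$. Test with $\psi(y)=\|y-z\|$ and apply Lemma 3.2. •

**Lemma 3.5** *Let $y\in B_S$ and $s+\nu+1\le S$. Then:*

*1) $V_{s+\nu+1}(f^j(y))\le V_s(y)+4\tau M$ for every $j\ge m$.*

*2) $\|y-f(y)\|\le l\,(2V_s(y)+7\tau M)$.*

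**Proof** Let $z\in G_s$ and take $\mu'$ from Lemma 3.4. Then
$$\int\|y-w\|\,d\mu'(w)\le A:=\|y-z\|+3\tau M\le2M.$$

1: Since $f^j$ commutes with $f$, we have $f^j_*\mu'\in\mathcal P_{s+\nu+1}$. The barycenter of this measure has distance at most $(1+\kappa)A\le\|y-z\|+4\tau M$ from $f^j(y)$.

2: Let $z_1,z_2$ be the barycenters of $\mu'$ and $f_*\mu'$. Then $\|y-z_1\|\le A$ and $\|f(y)-z_2\|\le lA$. Any point of $B_S$ lies within $2b+2lb\le lM$ of any point of $f(B_S)$. Since $|f_*\mu'-\mu'|\le1/Q\le\tau$, it follows that $\|z_1-z_2\|\le l\tau M$. Hence $\|y-f(y)\|\le2lA+l\tau M$.

In both parts, take the infimum over $z$. •

## 4 Main results

In this section $(x_n)$ is given by (1). Hypothesis (11) below is the one used in [10, Theorem 4.1].

**Theorem 4.1** *Let $f$ be uniformly $l$-Lipschitzian, $d>0$ and $k_n\ge0$, and assume*
$$\forall\zeta>0\ \exists p\in C\left(\begin{array}{l}\|f(p)-p\|\le\zeta\ \wedge\ \|p-x\|\le d\ \wedge\\ \forall y\in C\ \forall n\ \big(\|f^n(y)-f^n(p)\|\le(1+k_n)\|y-p\|\big)\end{array}\right).\tag{11}$$
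*Let $\sum\beta_nk_n\le K$, $\sum\gamma_n\le E$ and $\|u_n-x\|\le u$. Let $k\ge1$ and $\sigma:\mathbb N\to\mathbb N$ satisfy, for all $n$,*
$$\theta_{n+1}\le k\theta_n,\qquad\sum_{j=n+1}^{\sigma(n)}\theta_j\ge1.$$
*Then (2) holds with*
$$\begin{aligned}\Phi(\delta,g)&=\sigma(h^i(0)),&h(n)&=\sigma(n)+g(\sigma(n))+1,\\ i&=\Big\lfloor\frac{(k+3)(d+H)}{D\,\eta(\varepsilon)}\Big\rfloor,&\varepsilon&=\min\Big(1,\frac{\delta}{6lD}\Big),\\ H&=KD+E(U+D),&D&=e^K(d+EU),\qquad U=u+d.\end{aligned}$$
*Moreover,*
$$\sum\{\theta_n:\ n\ge\sigma(0),\ \|x_n-f(x_n)\|>\delta\}\le2(i+1).\tag{12}$$

**Proof** Define $c_n$ as in Lemma 3.3, with $t=\varepsilon D$. We first bound $\sum c_n$.

Fix $N$, consider indices $n\le N$, and take $p$ as in (11). Write $o(1)$ for quantities that tend to $0$ as $\zeta\to0$ with $N$ fixed. In particular, $\|f^n(p)-p\|\le nl\zeta=o(1)$. The numbers $a_n=\|x_n-p\|$ satisfy
$$a_{n+1}\le(1+\beta_nk_n)a_n+\gamma_nU+o(1),$$
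so $a_n\le D+o(1)$. Letting $\zeta\to0$ also gives $\|u_n-x_n\|\le U+D$. Hence $\sum e_n\le E(U+D)$.

Since $\|f^n(x_n)-p\|\le(1+k_n)a_n+o(1)$, there is $z_n\in X$ with
$$\|z_n-p\|\le a_n,\qquad\|z_n-f^n(x_n)\|\le k_nD+o(1).$$
Put $w_n=(1-\beta_n)x_n+\beta_nz_n$. Then $a_{n+1}\le\|w_n-p\|+\beta_nk_nD+e_n+o(1)$, and therefore
$$\sum_{n<N}(a_n-\|w_n-p\|)\le d+H+o(1).$$
Lemma 3.1, applied to $x_n-p$ and $z_n-p$ with $\rho=a_n$, yields
$$\theta_n(r_n-\varepsilon D)^+\le\frac\varepsilon{2\eta(\varepsilon)}(a_n-\|w_n-p\|)+\beta_nk_nD+o(1).$$
Add $e_n$ and sum over $n<N$. Let $\zeta\to0$, and then $N\to\infty$. As $\eta(\varepsilon)\le\varepsilon/2$, we obtain
$$\sum_nc_n\le\frac{\varepsilon(d+H)}{2\eta(\varepsilon)}+H\le\frac{\varepsilon(d+H)}{\eta(\varepsilon)}<(i+1)\,\xi,\qquad\xi:=\frac{\varepsilon D}{k+3}.\tag{13}$$

By (13), one of the $i+1$ disjoint intervals $[h^j(0),h^{j+1}(0))$, $0\le j\le i$, carries a sum of the $c_n$ smaller than $\xi$. Let $s$ be its left endpoint and put $n=\sigma(s)$. For $m\in[n,n+g(n)]$, the interval $[s,m]$ lies inside the chosen one. Lemma 3.3 gives
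$$\|x_m-f(x_m)\|\le6l\varepsilon D\le\delta.$$
If $j=i$, then $n=\Phi(\delta,g)$. Otherwise $n<h^{j+1}(0)\le h^i(0)<\Phi(\delta,g)$. This proves (2).

For $n\ge\sigma(0)$, let $s(n)$ be the largest $s$ with $\sum_{j=s+1}^n\theta_j\ge1$. If $\|x_n-f(x_n)\|>\delta$, then Lemma 3.3 gives $\sum_{j=s(n)}^nc_j>\xi$. For fixed $j$, the indices $n$ with $s(n)\le j\le n$ have total weight $\sum\theta_n\le\theta_j+3/2\le2$. Multiply by $\theta_n$, sum over the exceptional indices, and use (13) to obtain (12). •

Theorem 1.4 follows, since an exact fixed point as in that theorem satisfies (11) and (2) implies convergence.

**Corollary 4.2** *Let $f$, $(u_n)$ and $(\gamma_n)$ be as in Theorem 4.1. Suppose that $\sum k_n\le K$ and $1/k\le\beta_n\le1-1/k$, where $k\in\mathbb N$. Then the theorem holds with $\sigma(n)=n+k$. At most $k(2i+3)$ indices $n$ satisfy $\|x_n-f(x_n)\|>\delta$.*

**Proof** Here $1/k\le\theta_n\le1/2$. Apply (12), counting the indices $n<k$ separately. •

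**Remark 4.3** *Corollary 4.2 has the hypotheses of [10, Theorem 4.1]. With the other data fixed, the number of iterations of the counterfunction changes in order as follows:*
$$\frac{k^2l^3}{\delta\,\eta(c\delta/l^3)}\quad\text{in [10]},\qquad\qquad\frac{k}{\eta(c'\delta/l)}\quad\text{here}.$$
*Our function $h$ contains a shift by $k$ in place of their shift by $1$. For monotone $\eta(\varepsilon)/\varepsilon$, the factor $l^3/\delta$ is already removed in [10, Remark 4.5].*

*In $L_p$ with $p\ge2$, one can take $\eta(\varepsilon)=\varepsilon^p/(p2^p)$ (see [9]). The count then drops from $k^2(l^3/\delta)^p$ to $k(l/\delta)^p$. By Proposition 2.2, the exponent of $\delta$ cannot be lowered.*

We now turn to rates of convergence.

**Theorem 4.4** *Let $f$ be asymptotically nonexpansive with sequence $(k_n)$, and let $l\ge1$ be a Lipschitz constant of $f$, for example $l=1+k_1$. Let $k\ge1$, and let $b>0$ satisfy*
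$$\|x_n-f^j(x)\|\le b,\qquad\|u_n-x_n\|\le b\qquad(j,n\in\mathbb N).\tag{14}$$
*For $\delta\in(0,b]$ define*
$$\begin{aligned}\tau&=\frac{\delta}{108\,klb},&\nu&=\Big\lceil\frac{8\ln(1/\tau)}{\eta(1)}\Big\rceil,\qquad Q=\Big\lceil\frac4{\eta(\tau/\nu)}\Big\rceil,\\ J&=\min\{j\ge1:(1-1/k)^j\le\tau\},&S&=(J+1)(\nu+1).\end{aligned}$$
*Choose $m\ge1$ with $k_n\le1/(Q+2S+2)$ for all $n\ge m$, and put $L=mQ^{S+1}$. Suppose that $N\ge m$ satisfies*
$$\beta_n\le\frac\tau L,\quad\beta_{n+a}\le k\beta_n\quad(n\ge N,\ 0\le a<L),\qquad\sum_{n\ge N}(\gamma_n-\tau\beta_n)^+\le\tau.\tag{15}$$
*Then*
$$\forall n>N\ \Big(\sum_{j=N}^{n-1}\beta_j\ge J\big(1+\ln(1/\tau)\big)\ \to\ \|x_n-f(x_n)\|\le\delta\Big).$$

**Proof** We use the construction following (6), so that $L=L_0$ and $M=4b$. By (14), $R(x_n)\le b$. Hence $x_n\in B_0$, and $f^j(x_n)\in B_0$ for $j\ge m$. Put
$$T(n)=\sum_{j=N}^{n-1}\beta_j,\qquad T_0=1+\ln(1/\tau),$$
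$$v_0=M,\qquad v_{q+1}=(1-1/k)v_q+9\tau M.$$
We prove by induction on $q\le J$ that
$$n\ge N\ \wedge\ T(n)\ge qT_0\ \to\ V_{q(\nu+1)}(x_n)\le v_q.\tag{16}$$
The case $q=0$ is clear. Assume (16) for some $q<J$, and let $T(n)\ge(q+1)T_0$.

Let $r\ge N$ be the least index with $T(r)\ge qT_0$. By (15), $T(r+L)\le qT_0+2\tau\le qT_0+1$. Thus $n>r+L$ and
$$\sum_{i\in I}\beta_i\ge\ln(1/\tau),\qquad I:=\{r+L,\dots,n-1\}.\tag{17}$$

*Step 1: expansion of $x_n$.* Write (1) as
$$x_{j+1}=(1-\beta_j)x_j+\beta_jf^j(x_j)+\gamma_j(u_j-x_j).$$
Iterating from $r$ to $n$ gives
$$x_n=\pi x_r+\sum_{j=r}^{n-1}\pi_jf^j(x_j)+w,\tag{18}$$
where $w$ collects the error terms and
$$\pi=\prod_{t=r}^{n-1}(1-\beta_t),\qquad\pi_j=\beta_j\prod_{t=j+1}^{n-1}(1-\beta_t).$$
The weights $\pi,\pi_r,\dots,\pi_{n-1}$ sum to $1$. From (17),
$$\pi\le\tau,\qquad\sum_{i\in I}\pi_i=1-\prod_{i\in I}(1-\beta_i)\ge1-\tau.$$
Using $\gamma_j\le\tau\beta_j+(\gamma_j-\tau\beta_j)^+$, together with (14) and (15), we also get $\|w\|\le2\tau b\le\tau M$.

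*Step 2: extraction of Cesàro means.* Put $\lambda=(1-\tau)/k$. For $i\in I$ and $0\le a<L$, condition (15) implies
$$\pi_{i-a}\ge\frac1k\Big(1-\frac\tau L\Big)^L\pi_i\ge\lambda\pi_i.$$
Consequently, the numbers
$$\pi_j':=\pi_j-\frac\lambda L\sum_{i\in I,\ j\le i<j+L}\pi_i\qquad(r\le j<n)$$
are nonnegative. With $y_i=\frac1L\sum_{a=0}^{L-1}f^{i-a}(x_{i-a})$, equation (18) becomes
$$x_n-w=\pi x_r+\sum_{i\in I}\lambda\pi_iy_i+\sum_{j=r}^{n-1}\pi_j'f^j(x_j).\tag{19}$$
The right side is a convex combination, and
$$\sum_j\pi_j'\le1-\lambda(1-\tau)\le1-1/k+2\tau.\tag{20}$$

For $t\ge N$ we have $r_t\le R(x_t)+R(f^t(x_t))\le(2+\kappa)b$, so
$$\|x_{t+1}-x_t\|\le(2+\kappa)b\beta_t+b\gamma_t.$$
Summing over fewer than $L$ consecutive steps and using (15), we find, for $i\in I$ and $a<L$,
$$\|f^{i-a}(x_{i-a})-f^{i-a}(x_i)\|\le(1+\kappa)(3+\kappa+\tau)\tau b\le\tau M.$$
Thus $y_i$ lies within $\tau M$ of $\frac1L\sum_{a<L}f^{i-a}(x_i)$. This point belongs to $G_0$ by (7), so
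$$V_0(y_i)\le\tau M.\tag{21}$$

*Step 3: contraction.* Write $V=V_{(q+1)(\nu+1)}$. For $r\le j<n$, the induction hypothesis and Lemma 3.5(1) give
$$V(f^j(x_j))\le\min(M,\ v_q+4\tau M).$$
Apply the convex $1$-Lipschitz function $V$ to (19). Using (20) and (21),
$$\begin{aligned}V(x_n)&\le\|w\|+\pi M+\tau M+(1-1/k)(v_q+4\tau M)+2\tau M\\&\le(1-1/k)v_q+9\tau M=v_{q+1}.\end{aligned}$$
This proves (16).

Finally, $v_J\le(1-1/k)^JM+9k\tau M\le10k\tau M$. If $T(n)\ge JT_0$, then Lemma 3.5(2) with $s=J(\nu+1)$ yields
$$\|x_n-f(x_n)\|\le l(20k+7)\tau M\le108\,kl\tau b=\delta.$$
•

**Proof of Theorem 1.5** Any positive bound $b$ on $\operatorname{diam}C$ satisfies (14). Take $l=1+k_1$, and take $k$ larger than the supremum in (3). For each $\delta$, both $m$ and $N$ exist and can be chosen using only the data listed in the theorem. Since $\sum\beta_n=\infty$, Theorem 4.4 gives a rate of convergence. •

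Boundedness of $C$ can be replaced by the hypotheses of the first theorem.

**Corollary 4.5** *Assume the hypotheses of Theorem 4.1, with $f$ asymptotically nonexpansive with sequence $(k_n)$, and assume (3). Then Theorem 4.4 gives a rate of convergence with $b=D+U+ld$. Its parameter $k$ is taken larger than the supremum in (3).*

**Proof** In the proof of Theorem 4.1 we saw that $\|u_n-x_n\|\le U+D$. Also, for fixed $j,n$,
$$\|x_n-f^j(x)\|\le\|x_n-p\|+\|p-f^j(p)\|+l\|p-x\|\le D+ld+o(1).$$
Hence (14) holds. •

For steps as in [10], Theorem 4.4 eliminates the counterfunction when the steps are small enough for the accuracy required.

**Corollary 4.6** *Let $\operatorname{diam}C\le b$, let $f$ be asymptotically nonexpansive, and let $\gamma_n=0$. Given $\delta\in(0,b]$ and $k\ge1$, take $\tau,J,m,L$ from Theorem 4.4. If $0<\beta\le\tau/L$ and all $\beta_n\in[\beta/k,\beta]$, then*
$$\|x_n-f(x_n)\|\le\delta\qquad\text{for all }n\ge m+\frac{kJ(1+\ln(1/\tau))}{\beta}.$$

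**Proof** Condition (15) holds with $N=m$. •

The last corollary applies in particular to $L_p$ for $1<p<\infty$, which has a modulus of power type [9].

**Corollary 4.7** *Let $\eta(\varepsilon)=c_0\varepsilon^q$ and $\operatorname{diam}C\le b$. Let $f$ be asymptotically nonexpansive with $k_n\le An^{-r}$ for $n\ge1$, where $r>0$. Take $\gamma_n=0$ and $\beta_n=(n+1)^{-a}$ with $0<a\le1$. Then*
$$\|x_n-f(x_n)\|\le c_1\exp\big(-c_2\sqrt{\ln n}\,\big)\qquad(n\ge1),$$
*where $c_1,c_2>0$ depend only on $c_0,q,b,A,r,a$.*

**Proof** In Theorem 4.4 we can take $k=1$, so $J=1$. The quantities $\nu$, $S$, $\ln Q$ and $\ln m$ are $O(\ln(1/\tau))$. Hence $\ln L=O(\ln^2(1/\tau))$.

Condition (15) holds for $N=\lceil(L/\tau)^{1/a}\rceil$. Since $\sum_{j=N}^{n-1}\beta_j\ge\ln\frac{n+1}{N+1}$, the residual is at most $\delta$ as soon as $n+1\ge e(N+1)/\tau$. The logarithm of this threshold is $O(\ln^2(1/\tau))$. Solving for $\delta$ proves the claim. •

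**Concluding remarks:**

1) For a fixed sequence of steps bounded away from $0$, Theorem 4.4 does not reach arbitrarily small $\delta$. For such steps we have proved only Theorem 4.1 and the finite-accuracy statement of Corollary 4.6. We do not know whether they admit a uniform rate of convergence for asymptotically nonexpansive mappings in every uniformly convex space.

2) We do not claim that the rate in Corollary 4.7 is optimal. The loss relative to a polynomial rate comes from the $\nu$ rounds in Lemma 3.4, each of which costs the factor $Q$.
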